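\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\mseq}{m_{\rm seq}}
\newcommand{\miid}{m_{\rm iid}}

\title{How Many Nystr\"om Centers Can a Time Series Save?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how far temporal dependence can reduce the number of centers in Nystr\"om regularization. For Sobolev kernels of smoothness $\nu+d/2$ and an arbitrary input distribution, we prove that $m$ consecutive points of a time series never approximate substantially better than $m^\theta$ independent points with the same marginal, up to logarithmic factors. Here $\theta=1$ on the line for non-integer $\nu$, and $\theta=\max\{1,\frac{d-1}{(1-\nu)(d-1+2\nu)}\}$ in any dimension for $\nu<1$. For $d\ge3$ a $1$-dependent series attains this exponent, which equals $2-2/d$ for the Laplace kernel. Smoother kernels allow larger savings. With the Wendland kernel in the plane, order $n^{1/5}\log n$ consecutive centers can give the learning rate of kernel ridge regression, while $n^{4/5-\epsilon}$ centers taken at every second time step do not.
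\end{abstract}

\section{Introduction}
Long time series are often too large for kernel ridge regression (KRR). Nystr\"om regularization \citep{WS,RCR} lowers the cost by restricting the estimator to the span of a few kernel functions, so the number of centers determines whether the method is practical.

\citet{SDWL} proposed to take the centers from a window of consecutive observations. They called this sequential sub-sampling and proved almost optimal learning rates for geometrically $\tau$-mixing data. They also drew two conclusions that rest mainly on experiments. The first is that time series need \emph{fewer} centers than independent data, because dependence lowers the effective rank of the kernel matrix. The second is that the spacing between the centers hardly matters. Their theorems do not show such a saving, since they require more centers than the i.i.d.\ theory does.

This paper asks how large a saving any improved theorem could establish. To isolate the effect of dependence, we compare a window with an independent sample from the same marginal distribution. There are two difficulties. The marginal of a time series may be singular, so its mass need not be spread over the input space. Moreover, centers cooperate: two nearby kernel functions span a difference quotient that neither provides alone. It turns out that this cooperation can produce a polynomial saving even when the effective rank is unchanged.

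The contributions are as follows.

$\bullet$ {\it Lower bound:} For every time series, every marginal and every target function, we bound the projection error of a window from below by that of an independent sample of explicit size. For scalar inputs and the kernels used in the learning experiments of \citet{SDWL}, dependence saves at most a logarithmic factor.

$\bullet$ {\it Example:} If $d\ge2$ and the Sobolev order exceeds $3/2$, a $1$-dependent series saves a polynomial factor. The saving is the largest possible, up to logarithms, when $d\ge3$ or $\nu\ge1$. It is visible in the learning rate, and it disappears when the spacing of the centers changes from one to two.

$\bullet$ {\it Method:} The lower bound comes from a weak-type inequality for a Sobolev function along its own zero set.

Section 2 recalls sequential sub-sampling. Section 3 states the results, and Section 4 compares them with earlier work. Section 5 describes the example. Section 6 contains the proofs.

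\section{Sequential and Independent Sub-sampling}

\subsection{Nystr\"om regularization}
Let $D=\{(x_t,y_t)\}_{t=1}^n$, where every $x_t$ has the same law $\rho$ on $\mathcal X=[-1,1]^d$. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $(\HH_K,\|\cdot\|_K)$, and write $K_x=K(x,\cdot)$. For a finite set $T\subset\mathcal X$, let $\HH_T=\operatorname{span}\{K_x:x\in T\}$ and let $P_T$ be the orthogonal projection onto $\HH_T$. The Nystr\"om estimator is
\[
 f_{D,T,\lambda}=\arg\min_{f\in\HH_T}\ \frac1n\sum_{t=1}^n(f(x_t)-y_t)^2+\lambda\|f\|_K^2 .
\]
We write $\|\cdot\|_\rho$ for the norm of $L^2_\rho$, $L_Kf=\int f(x)K_x\,d\rho$ for the integral operator on $\HH_K$, and $\mathcal N(\lambda)=\operatorname{Tr}((L_K+\lambda I)^{-1}L_K)$ for the effective dimension.

\subsection{Number of centers}
In the analyses of \citet{RCR} and \citet{SDWL}, the centers enter through the projection error
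\[
 \EE(T)=\|(I-P_T)L_K^{1/2}\|^2=\sup\{\|f\|_\rho^2:\ \|f\|_K\le1,\ f|_T=0\}.
\]
Their bounds match those of KRR once $\EE(T)$ is of order $\lambda$.

Throughout, $W=\{x_j,\dots,x_{j+m-1}\}$ is a window whose position $j$ is fixed or independent of the data, and $S$ consists of $M$ independent draws from $\rho$. Define
\[
 \mseq(\lambda)=\min\{m:\Pr(\EE(W)\le\lambda)\ge\tfrac12\},\qquad
 \miid(\lambda)=\min\{M:\Pr(\EE(S)\le\lambda)\ge\tfrac12\}.
\]
For a bounded kernel, every $\rho$ and $0<\lambda\le1/2$, the plain sub-sampling bound of \citet{RCR} gives
\begin{equation}\label{eq:rudi}
 \miid(\lambda)\lesssim\lambda^{-1}\log(1/\lambda).
\end{equation}
Here and below, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $K$ and $d$.

\section{Theoretical Behaviors}

\subsection{Setup and assumptions}
The lower bound uses one assumption on the kernel and no mixing condition.

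\begin{assumption}\label{as:sob}
For some $\nu>0$ and $\beta=\nu+d/2$, the space $\HH_K$ consists of the restrictions to $\mathcal X$ of functions in $H^\beta(\R^d)$, with equivalent norm.
\end{assumption}

The example uses a slightly stronger one, which implies Assumption \ref{as:sob} \citep[Chapter 10]{Wen}.

\begin{assumption}\label{as:rad}
$K(x,x')=\Phi(x-x')$, where $\Phi$ is radial and $\widehat\Phi(\xi)\asymp(1+|\xi|^2)^{-\beta}$ with $\beta=\nu+d/2$, $\nu>0$.
\end{assumption}

Assumption \ref{as:rad} holds for the Mat\'ern kernel with parameter $\nu$, and hence for the Laplace kernel with $\nu=1/2$. For $d\le3$ it holds with $\nu=3/2$ for the Wendland kernel $\Phi(x)=(1-|x|)_+^4(4|x|+1)$. The kernel $1+\min(x,x')$ on a compact interval of $[0,\infty)$ satisfies Assumption \ref{as:sob} with $\nu=1/2$ after rescaling.

The size of the saving is governed by
\[
 \theta=\begin{cases}
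 1,& d=1\ \text{ or }\ \beta\le3/2,\\[2pt]
 \dfrac{d-1}{(1-\nu)(d-1+2\nu)},& d\ge2,\ \beta>3/2,\ \nu<1,\\[8pt]
 \infty,& d\ge2,\ \nu\ge1 .
 \end{cases}
\]
In the middle case $\theta>1$. We call $(d,\nu)=(2,1/2)$ the \emph{critical case}.

\subsection{A lower bound for every time series}

\begin{theorem}\label{thm:lower}
Let Assumption \ref{as:sob} hold with $\nu<1$, or with $d=1$ and $\nu\notin\mathbb N$. Let $\rho$ be arbitrary, $M\ge2$ and $0<\delta\le1/2$. With confidence $1-\delta$, the sample $S$ has the following property. For every $m$, every random set $W$ of $m$ points that each have law $\rho$, and every $f\in\HH_K$,
\begin{equation}\label{eq:main}
 E_W\|(I-P_W)f\|_K^2\ \ge\ (1-\eta)\,\|(I-P_S)f\|_K^2,\qquad
 \eta=Cm\Big(\frac{\log(M/\delta)}{M}\Big)^{1/\theta}.
\end{equation}
In the critical case, $\eta$ has the additional factor $\log^{3/2}M$.
\end{theorem}

Inequality \eqref{eq:main} compares the two residual operators, with a constant tending to one as $M$ grows. Taking $f=K_x$ compares the Nystr\"om residuals at every point, and integrating compares their traces. When $\theta=1$ a logarithm is needed. Indeed, a series that cycles through $m$ atoms from a uniform starting point sees all of them in each window, whereas independent sampling needs order $m\log m$ draws.

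The next corollary gives the consequences for the window length and for the prediction error.

\begin{corollary}\label{cor:lower}
Under the conditions of Theorem \ref{thm:lower}, the following hold.

(i) If $\mseq(\lambda)\le m$, then $\miid(2\lambda)\lesssim m^\theta\log(2m)$. In the critical case the logarithm has power $5/2$.

(ii) Suppose that, for each target $f$ with $\|f\|_K\le1$, an estimator $\hat f$ takes values in $\HH_W$ and satisfies $E\|\hat f\|_K^2\le B^2$. If $\eta\le1/(4B^2)$, then with confidence $1-\delta$ over $S$,
\[
 \sup_{\|f\|_K\le1}E\|\hat f-f\|_\rho\ \ge\ \frac12\sup_{\|f\|_K\le1}\ \min_{z\in\HH_S,\ \|z\|_K\le2B}\|z-f\|_\rho .
\]
\end{corollary}

The learning experiments of \citet{SDWL} have $d=1$ and $\nu\in\{1/2,3/2\}$. In that setting, a more than logarithmic reduction of the number of centers can come from the marginal distribution, but not from dependence.

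\subsection{Sharpness and learning rate analysis}
Let $d\ge2$ and $\beta>3/2$, and put $s_0=(d-1)/(d-1+2\nu)$. Set $\theta_*=\theta$, except that $\theta_*=1/(4\nu(1-\nu))$ when $d=2$ and $1/2<\nu<1$. In all cases $\theta_*>1$. An infinite power in a minimum is read as $+\infty$.

\begin{theorem}\label{thm:ex}
Let Assumption \ref{as:rad} hold with $d\ge2$ and $\beta>3/2$, and let the constant $C_*$ be large enough. Suppose that
\[
 A\ge2,\qquad 0<\lambda\le A^{-C_*},\qquad C_*\lambda^{-s_0}\log(1/\lambda)\le m\le1/\lambda .
\]
Then there is a stationary $1$-dependent series $(x_t)$ with $\mathcal N(\lambda')\lesssim(\lambda')^{-s_0}$ for all $\lambda'>0$, such that $\EE(W)\le\lambda$ with confidence $0.99$, whereas $\EE(S)\ge A\lambda$ with confidence $0.99$ whenever
\begin{equation}\label{eq:M}
 1\le M\le A^{-C_*}\min\{(m/\log m)^{\theta_*},\,1/\lambda\}.
\end{equation}
\end{theorem}

Since the series is $1$-dependent, its $\tau$-mixing coefficients vanish from lag two on. Combining Theorem \ref{thm:ex} for $A=3$ with Corollary \ref{cor:lower}(i) and \eqref{eq:rudi} determines the largest saving.

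\begin{corollary}\label{cor:sharp}
Let Assumption \ref{as:rad} hold with $d\ge3$, or with $d=2$ and $\nu\ge1$. For $\lambda$ and $m$ as in Theorem \ref{thm:ex} with $A=3$,
\[
 \min\{(m/\log m)^\theta,1/\lambda\}\ \lesssim\ \sup\,\miid(2\lambda)\ \lesssim\ \min\{m^\theta,1/\lambda\}\log(1/\lambda),
\]
where the supremum is over all stationary series with $\mseq(\lambda)\le m$, or only over the $1$-dependent ones.
\end{corollary}

The separation also holds for the estimator itself. Let $y_t=f_\rho(x_t)+\zeta_t$, where the $\zeta_t$ are i.i.d., centered, bounded by one and independent of the inputs. We use the usual regularity condition
\begin{equation}\label{eq:source}
 f_\rho=L_K^{r-1/2}z_\rho,\qquad \|z_\rho\|_K\le1,\qquad 1/2\le r\le1 .
\end{equation}

\begin{theorem}\label{thm:learn}
In Theorem \ref{thm:ex}, take $\lambda=n^{-1/(2r+s)}$ with $s_0\le s\le1$.

(i) For every $f_\rho$ satisfying \eqref{eq:source}, with confidence $0.9$,
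\[
 \|f_{D,W,\lambda}-f_\rho\|_\rho\lesssim n^{-\frac r{2r+s}} .
\]

(ii) There is an $f_\rho$ satisfying \eqref{eq:source} such that, for $M$ as in \eqref{eq:M} and $S=\{x_2,x_4,\dots,x_{2M}\}$, with confidence $0.9$,
\[
 \|f_{D,S,\lambda}-f_\rho\|_\rho\ge A^r\,n^{-\frac r{2r+s}} .
\]
If $\nu\ge1$, the same bound holds for $f_{D,S,\lambda'}$ simultaneously for all $\lambda'\ge n^{-2}$.
\end{theorem}

For instance, take the Wendland kernel in the plane, $r=1/2$ and $s=s_0=1/4$. A window of order $n^{1/5}\log n$ gives the rate $n^{-2/5}$. Choosing $A=n^{\epsilon/C_*}$ for a small $\epsilon>0$ shows that $n^{4/5-\epsilon}$ centers at spacing two miss this rate by a power of $n$, whichever regularization parameter $\lambda'\ge n^{-2}$ is used.

Two cases remain open. For $d=2$ and $1/2<\nu<1$ the saving is polynomial, but its exponent is only placed between $\theta_*$ and $\theta$. The case $d=1$ with integer $\nu$ is not treated. Also, as in minimax lower bounds, the example depends on $\lambda$ and $m$, and its inputs are exogenous. We do not claim that a typical autoregression enjoys the same saving.

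\section{Related Work}
We discuss random centers, learning from dependent samples, and the analytic tools in turn.

\subsection{Independent and dependent centers}
\citet{Bach} and \citet{RCR} bound the number of independent centers by a maximal leverage score. The closest comparison with other designs is due to \citet{KS}. For the uniform distribution on a convex domain, $M$ independent points have the same order of worst-case $L^2$ error on a Sobolev ball as $M/\log M$ optimal points. For that marginal, dependence therefore saves at most a logarithm. Theorem \ref{thm:lower} differs in that it holds for every marginal and for each target separately. Theorem \ref{thm:ex} shows that the logarithmic conclusion is false for general marginals.

The general results surveyed by \citet{SU} adapt the sampling density to the kernel, and the repulsive designs of \citet{BBC} also change the marginal. Neither freedom is available to sequential sub-sampling. Comparing the best coupling of given marginals with the independent one is the idea of the correlation gap \citep{ADSY}, which is bounded for monotone submodular functions. That theory does not apply here, because $T\mapsto\|P_Tf\|_K^2$ is not submodular.

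\subsection{Kernel methods for weakly dependent samples}
\citet{HS} and \citet{BZ} derive learning rates from Bernstein inequalities with a reduced effective sample size, and \citet{SDWL} extend this approach to sequential sub-sampling. \citet{ZTPM} give conditions under which the reduction can be avoided. These works bound the cost of dependence. To our knowledge, its possible benefit for Nystr\"om regularization has not been quantified before. The error decomposition behind Theorem \ref{thm:learn}(i) is that of \citet{RCR} and \citet{SDWL}. The new ingredient there is the estimate of $\EE(W)$.

\subsection{Sobolev functions and their zeros}
Lemma \ref{lem:local} below is a classical description of smoothness by local polynomial approximation; see \citet{Dor}. Lemma \ref{lem:cut} is a Whitney-type partition of unity. The stopping-time argument in Lemma \ref{lem:nodal} is modeled on corona decompositions \citep{DS}. The threshold $\beta=3/2$ is also where $f\mapsto|f|$ ceases to be bounded on $H^\beta$ \citep{BM}. In the example, many weak constraints add up to one strong constraint, as in the homogenization of perforated domains \citep{CM}.

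\section{A Sample-and-Hold Time Series}\label{sec:ex}
Let $U=[-1,1]^{d-1}$, $0<\omega<h\le1$ and $0<p_0\le1/2$. Take three independent i.i.d.\ sequences: $\xi_t$ uniform on $U$, $B_t$ uniform on $\{0,1\}$, and $v_t$ with
\[
 \Pr(v_t=\omega)=\Pr(v_t=-\omega)=\frac{1-p_0}2,\qquad \Pr(v_t=h)=\Pr(v_t=-h)=\frac{p_0}2 .
\]
Define
\begin{equation}\label{eq:process}
 x_t=(\xi_{t-B_t},\,v_t).
\end{equation}
This series is stationary and $1$-dependent, so $x_2,x_4,\dots$ are i.i.d. Its first $d-1$ coordinates are sometimes held for one step. Its last coordinate has a small jitter $\pm\omega$ and rare excursions $\pm h$.

The excursions are too rare to appear among the centers, but frequent enough to affect the error. They must therefore be predicted by extrapolation, which requires the derivative in the last coordinate. A window contains many pairs $(u,\omega),(u,-\omega)$, and together these pairs determine that derivative. Independent points lie too far apart horizontally to do so.

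\section{Proofs}
The proofs have five steps: an inequality along zero sets, a localization argument, the lower bound, the analysis of the example, and the learning rates.

\subsection{An inequality along zero sets}
Cubes in the first two steps are half-open dyadic cubes $Q\subset\R^d$ of side $\ell_Q\le1$. Let $Q^*$ be the closed concentric cube of side $9\ell_Q$, so that $Q\subset R$ implies $Q^*\subset R^*$. Fix $f$ with $\|f\|_{H^\beta(\R^d)}\le1$ and put
\[
 G(Q)=\ell_Q^{-\nu}\sup_{Q^*}|f|,\qquad E_j(Q)=\ell_Q^{-\nu}\min_{\deg\pi\le j}\ \sup_{Q^*}|f-\pi| ,
\]
where $\pi$ ranges over polynomials.

Write $f=\sum_{i\ge0}f_i$, where $\widehat f_0$ is the restriction of $\widehat f$ to $|\xi|\le1$ and $\widehat f_i$ is its restriction to $2^{i-1}<|\xi|\le2^i$. The numbers $\alpha_i=2^{i\beta}\|f_i\|_2$ satisfy $\sum_i\alpha_i^2\lesssim1$. If $F$ has spectrum in $|\xi|\le2^i$, the Sobolev embedding on each cube and Plancherel's theorem give
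\begin{equation}\label{eq:pp}
 \sum_{\ell_R=2^{-i}}\sup_{R^*}|F|^2\lesssim2^{id}\|F\|_2^2 .
\end{equation}

\begin{lemma}\label{lem:local}
We have $\sum_{\ell_Q=1}G(Q)^2\lesssim1$. For fixed $j\ge0$ and $p\ge2$ with $\nu+d/p<j+1$, we have $\sum_QE_j(Q)^p\lesssim1$.
\end{lemma}

\begin{proof}
Consider the cubes of side $2^{-l}$. For $i\ge l$, \eqref{eq:pp} shows that the $\ell^2$ norm of $(\sup_{Q^*}|f_i|)_Q$ is $\lesssim2^{-i\nu}\alpha_i$. Summing over $i$ with $l=0$ proves the first claim.

For $i<l$, a Taylor polynomial approximates $f_i$ on $Q^*$ within $C2^{-l(j+1)}\sup_{R^*}|\nabla^{j+1}f_i|$, where $R\supset Q$ has side $2^{-i}$. Each $R$ contains $2^{(l-i)d}$ such cubes. By \eqref{eq:pp}, these errors have $\ell^p$ norm $\lesssim2^{-(l-i)(j+1-d/p)}2^{-i\nu}\alpha_i$. Hence the $\ell^p$ norm of $E_j$ at level $l$ is $\lesssim\sum_i2^{-c|l-i|}\alpha_i$, with $c=\min\{\nu,j+1-d/p-\nu\}>0$. Young's inequality finishes the proof.
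\end{proof}

Call $Q$ \emph{nodal} if $\sup_{Q^*}|f|>2\inf_{Q^*}|f|$. Ancestors of nodal cubes are nodal. The following estimate requires no regularity of the zero set of $f$.

\begin{lemma}\label{lem:nodal}
Let $0<\nu<1$ and $q=(d-1)/(1-\nu)$. Then $G\lesssim1$ on nodal cubes. Moreover:

(a) if $q<2$, then $\sum_{Q\ \rm nodal}G(Q)^2\lesssim1$;

(b) if $q=2$, then $\#\{Q\text{ nodal}:G(Q)>t\}\lesssim t^{-2}\log^2(2+1/t)$ for all $t>0$;

(c) if $q>2$, then $\#\{Q\text{ nodal}:G(Q)>t\}\lesssim t^{-q}$ for all $t>0$.
\end{lemma}

\begin{proof}
Put $a(Q)=E_1(Q)$. Let $\mathbf v_Q$ be the gradient of a best affine approximation on $Q^*$, and put $g(Q)=\ell_Q^{1-\nu}|\mathbf v_Q|$. Since $f$ is $\nu$-H\"older, $a$ and $g$ are bounded by a constant $\Gamma$. On a nodal cube $\sup_{Q^*}|f|\le2\osc_{Q^*}f$, so
\begin{equation}\label{eq:Gga}
 G(Q)\lesssim g(Q)+a(Q).
\end{equation}
If $q\le2$, then $d\le2$, and Lemma \ref{lem:local} gives $\sum a(Q)^p\lesssim1$ with $p=2$. If $q>2$, then $d\ge2$, hence $d/(2-\nu)<q$, and the same bound holds for some $p\in[2,q)$. It therefore suffices to prove (a)--(c) with $g$ in place of $G$.

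For a child $Q'$ of $Q$, the two affine approximations differ by at most $2\ell_Q^\nu a(Q)$ on $(Q')^*$. Thus
\begin{equation}\label{eq:child}
 |\mathbf v_{Q'}-\mathbf v_Q|\le C\ell_Q^{\nu-1}a(Q),\qquad g(Q')\le2^{\nu-1}g(Q)+Ca(Q),\qquad a(Q')\le2^\nu a(Q).
\end{equation}

\emph{Decomposition into trees.} Fix $0<t<\Gamma$, and let $\mathcal T$ be the set of nodal cubes with $g(Q)>t$. Put $q_1=\max\{q,1\}$. Choose $\kappa\in(0,1)$ so that $q_1/(1-\kappa)<2$ in case (a) and $q/(1+\kappa)\ge p$ in case (c). Define
\[
 \psi(y)=y^\kappa+(t/y)^\kappa+1/\log(2\Gamma/t),\qquad t<y\le\Gamma .
\]
A cube is \emph{flat} if it lies in $\mathcal T$ and $a(Q)\le c_0\,g(Q)\psi(g(Q))$, where $c_0$ is a small constant. A cube of $\mathcal T$ is a \emph{top} if it has side one or its parent is not flat. Assign each cube of $\mathcal T$ to the smallest top $R$ containing it. The cubes assigned to $R$ form its tree.

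The function $\psi$ is bounded uniformly in $t$. For small $c_0$, \eqref{eq:child} therefore gives $g(Q')\le2^{(\nu-1)/2}g(Q)$ whenever $Q$ is flat. Along a chain of flat cubes, $g$ decreases geometrically inside $(t,\Gamma]$, so the values $\psi(g(Q))$ have sum at most $C$. Also $|\mathbf v_{Q'}-\mathbf v_Q|\le Cc_0\psi(g(Q))|\mathbf v_Q|$ at each step. After decreasing $c_0$, every $Q$ in the tree of $R$ satisfies
\begin{equation}\label{eq:slope}
 |\mathbf v_Q-\mathbf v_R|\le|\mathbf v_R|/(2\sqrt d).
\end{equation}

\emph{Size of a tree.} Permute the coordinates so that the last coordinate of $\mathbf v_R$ has modulus at least $|\mathbf v_R|/\sqrt d$. A cube $Q\ne R$ in the tree has a flat parent. By \eqref{eq:Gga}, \eqref{eq:child} and \eqref{eq:slope}, it satisfies $\sup_{Q^*}|f|\lesssim\ell_Q|\mathbf v_R|$.

Take two distinct cubes of the tree with the same side $\ell$, whose centers $x,x'$ differ only in the last coordinate. Let $\widehat Q$ be the smallest proper ancestor of the first cube with side at least $|x-x'|$. It is a flat cube of the tree, its side is at most $2|x-x'|$, and $x,x'\in\widehat Q^*$. Hence
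\[
 C\ell|\mathbf v_R|\ge|f(x)-f(x')|\ge|\mathbf v_{\widehat Q}\cdot(x-x')|-2\ell_{\widehat Q}^\nu a(\widehat Q)
 \ge\Big(\frac1{2\sqrt d}-Cc_0\Big)|\mathbf v_R|\,|x-x'| .
\]
For small $c_0$ this gives $|x-x'|\lesssim\ell$. So each vertical column contains boundedly many cubes of the tree of a given side, and there are $\lesssim2^{i(d-1)}$ of them at depth $i$ below $R$. By \eqref{eq:slope}, depth $i$ occurs only if $2^{i(1-\nu)}\le2g(R)/t$. The tree therefore has $\lesssim(g(R)/t)^{q_1}$ cubes, and
\begin{equation}\label{eq:trees}
 \#\mathcal T\lesssim\sum_{R\ \rm top}(g(R)/t)^{q_1}.
\end{equation}

\emph{Sum over the tops.} Put $a_R=a(R')$ if $R$ has a parent $R'$, and $a_R=g(R)\lesssim G(R)$ if $\ell_R=1$. Then $\sum_Ra_R^p\lesssim1$. If $g(R')\le t$, then $g(R')<g(R)$, and \eqref{eq:child} gives $g(R)\lesssim a_R$. Otherwise $R'$ is a non-flat cube of $\mathcal T$, so $g(R')\psi(g(R'))\lesssim a_R$ and $g(R)\lesssim g(R')+a_R$. Using the three terms of $\psi$ separately, we obtain in every case
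\[
 g(R)\lesssim a_R^{1/(1+\kappa)},\qquad g(R)\lesssim a_R\log(2\Gamma/t),\qquad 1<g(R)/t\lesssim(a_R/t)^{1/(1-\kappa)} .
\]
Inserting the first bound into \eqref{eq:trees} proves (c), and inserting the second proves (b). The third gives $\#\mathcal T\lesssim\sum_e(e/t)^{q_1/(1-\kappa)}1_{\{e\ge ct\}}$, where $e$ runs over all the numbers $a(Q)$ and the numbers $g(Q)$ with $\ell_Q=1$. This family does not depend on $t$. In case (a), integration against $2t\,dt$ gives $\sum_{Q\ \rm nodal}g(Q)^2\lesssim\sum_ee^2\lesssim1$.
\end{proof}

\subsection{Localization around a window}
Let $|f|_{\beta,\Omega}$ be the Sobolev--Slobodeckij seminorm of order $\beta$ on $\Omega$, so that $\|f\|_{H^\beta}^2\asymp\|f\|_2^2+|f|_{\beta,\R^d}^2$. If finitely many functions $F_j$ have supports of bounded overlap, then
\begin{equation}\label{eq:overlap}
 \Big\|\sum_jF_j\Big\|_{H^\beta}^2\lesssim\sum_j\|F_j\|_{H^\beta}^2 .
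\end{equation}
Indeed, only boundedly many terms are nonzero at each point, or pair of points, in the defining integrals.

\begin{lemma}\label{lem:cut}
Suppose some cubes are marked, in such a way that $R$ is marked whenever $Q$ is marked and $Q^*\subset R^*$. Let $\mathcal I$ be the family of maximal unmarked cubes. Then $\sum_{I\in\mathcal I}|f|^2_{\beta,3I}\lesssim1$. For each finite $\mathcal J\subset\mathcal I$ there is a function $\tilde f$ that equals $f$ on $\{f=0\}\cup\bigcup_{I\in\mathcal J}I$ and satisfies
\[
 \|\tilde f\|_{H^\beta}^2\lesssim\sum_{I\in\mathcal J}\big(G(I)^2+|f|_{\beta,3I}^2\big).
\]
\end{lemma}

\begin{proof}
Let $I,J\in\mathcal I$ with $3I\cap3J\ne\emptyset$, and suppose $\ell_I\le\ell_J/4$. The parent $I'$ of $I$ is marked. The cube $(I')^*$ lies within sup-distance $11\ell_I+\frac32\ell_J\le\frac92\ell_J$ of the center of $J$, so $J$ is marked, a contradiction. Neighbors thus have comparable sides, and the cubes $3I$ have bounded overlap. This proves the first claim.

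Let $\chi_I$ be a rescaled copy of a fixed smooth function, equal to one on $I$ and supported in $2I$. Enumerate $\mathcal J$ as $I_1,I_2,\dots$, and put $\varphi_j=\chi_{I_j}\prod_{i<j}(1-\chi_{I_i})$ and $\tilde f=\sum_j\varphi_jf$. The $\varphi_j$ sum to one on $\bigcup_j I_j$. Their derivatives of any fixed order $k$ are $\lesssim\ell_{I_j}^{-k}$, because neighbors are comparable.

On a fixed cube, the $H^\beta$ norm is bounded by a constant times the sum of the supremum norm and the seminorm. Rescaling gives $\|\varphi_jf\|_{H^\beta}\lesssim G(I_j)+|f|_{\beta,3I_j}$. Now apply \eqref{eq:overlap}.
\end{proof}

Consider the sets $\Omega\cap\{|\pi|>y\}$, where $\Omega$ is an axis-parallel box, $\deg\pi\le\lceil\beta\rceil$ and $y\ge0$. They form a class of finite VC dimension. By the $\varepsilon$-net theorem \citep{BEHW}, with confidence $1-\delta$,
\begin{equation}\label{eq:net}
 \text{every such set that misses $S$ has $\rho$-measure at most }\varepsilon:=C\log(M/\delta)/M .
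\end{equation}

\begin{proposition}\label{prop:key}
Under the conditions of Theorem \ref{thm:lower}, fix $S$ satisfying \eqref{eq:net}. Then every $f\in\HH_K$ that vanishes on $S$ satisfies
\[
 E_W\|P_{S\cup W}f\|_K^2\le\eta\|f\|_K^2 .
\]
\end{proposition}

\begin{proof}
We may assume $\varepsilon\le1/2$, since otherwise $\eta\ge1$ for a suitable constant. Extend $f$ to $\R^d$ with comparable norm, and normalize so that $\|f\|_{H^\beta}=1$.

If $\nu<1$, mark the nodal cubes. If $d=1$ and $\nu>1$, put $k=\lfloor\nu\rfloor$ and mark $Q$ when $Q^*$ contains at least $k+1$ distinct points of $S$. In both cases Lemma \ref{lem:cut} applies, and $\mathcal I$ covers $\{f\ne0\}$.

For $I\in\mathcal I$ let $\rho_I=\rho(I\cap\{f\ne0\})$. In the first case, $f$ is either identically zero or has no zero on $I$. In the second, $I\setminus S$ consists of at most $k+1$ intervals. So \eqref{eq:net} gives $\rho_I\lesssim\varepsilon$.

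Let $\mathcal J$ consist of the cubes of $\mathcal I$ that meet $W\cap\{f\ne0\}$. Then $\tilde f=f$ on $S\cup W$, so $\|P_{S\cup W}f\|_K\lesssim\|\tilde f\|_{H^\beta}$. A union bound gives $\Pr(I\in\mathcal J)\le m\rho_I$, whatever the dependence in $W$. Lemmas \ref{lem:local} and \ref{lem:cut} yield
\[
 E_W\|P_{S\cup W}f\|_K^2\lesssim m\varepsilon+m\Sigma,\qquad \Sigma:=\sum_{I\in\mathcal I,\ \ell_I<1}\rho_IG(I)^2 .
\]
It remains to bound $\Sigma$.

\emph{The case $d=1$, $\nu>1$.} The parent $I'$ of $I$ is marked. By Rolle's theorem, each of $f,f',\dots,f^{(k)}$ has a zero in $(I')^*$. Thus
\[
 G(I)\lesssim\ell_{I'}^{-(\nu-k)}\sup_{(I')^*}|f^{(k)}| ,
\]
and $I'$ is nodal for $f^{(k)}$ unless this supremum is zero. Lemma \ref{lem:nodal}(a), applied to $f^{(k)}$ with index $\nu-k\in(0,1)$, gives $\Sigma\lesssim\varepsilon$.

\emph{The case $\nu<1$.} For $\ell_Q<1$, put $b(Q)=E_{\lceil\beta\rceil}(Q)$ and let $\pi_Q$ be a minimizing polynomial. For $\ell_Q=1$, put $b(Q)=G(Q)$. By Lemma \ref{lem:local}, $\sum_Qb(Q)^2\lesssim1$.

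Let $x\in I\in\mathcal I$ with $\ell_I<1$ and $y:=|f(x)|>0$, and let $I'$ be the parent of $I$. For a large constant $\Lambda\ge2$, let $Q=Q(x)$ be the smallest cube containing $I'$ with
\begin{equation}\label{eq:stop}
 y\le\Lambda\ell_Q^\nu b(Q).
\end{equation}
The unit cube containing $I'$ satisfies \eqref{eq:stop}, so $Q$ exists, and it is nodal. We claim that
\begin{equation}\label{eq:grad}
 y/\ell_I\lesssim\ell_Q^{\nu-1}G(Q).
\end{equation}
This is clear if $Q=I'$. Otherwise let $Q\supset Q_1\supset\dots\supset Q_J=I'$ be successive generations. By minimality, $|f-\pi_{Q_j}|\le y/\Lambda$ on $Q_j^*$. Equivalence of norms on polynomials gives
\[
 \sup_{Q_1^*}|\nabla\pi_{Q_1}|\lesssim\ell_Q^{\nu-1}G(Q),\qquad
 \sup_{Q_{j+1}^*}|\nabla(\pi_{Q_{j+1}}-\pi_{Q_j})|\le\frac{Cy}{\Lambda\ell_{Q_{j+1}}},
\]
with constants independent of $\Lambda$. Summing the geometric series and using that $I'$ is nodal, we get
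\[
 y\le2\osc_{(I')^*}f\le C\ell_I\ell_Q^{\nu-1}G(Q)+Cy/\Lambda .
\]
This proves \eqref{eq:grad} for large $\Lambda$. Since $I$ is not nodal, \eqref{eq:stop} and \eqref{eq:grad} give
\begin{equation}\label{eq:cost}
 G(I)\le2y^{1-\nu}(y/\ell_I)^\nu\lesssim b(Q)^{1-\nu}G(Q)^\nu .
\end{equation}

Let $w_Q=\rho\{x:Q(x)=Q\}$, so that $\sum_Qw_Q\le1$. If $Q(x)=Q$ and $Q_1$ is the child of $Q$ containing $x$, then either $Q_1\in\mathcal I$ or
\[
 x\in Q_1\cap\{|\pi_{Q_1}|>\ell_{Q_1}^\nu b(Q_1)\}.
\]
The latter set contains no zero of $f$, and so it misses $S$. Hence $w_Q\lesssim\varepsilon$. By \eqref{eq:cost} and H\"older's inequality,
\[
 \Sigma\lesssim\Big(\sum_Qw_Qb(Q)^2\Big)^{1-\nu}\Big(\sum_Qw_QG(Q)^2\Big)^\nu\lesssim\varepsilon^{1-\nu}\Big(\sum_Qw_QG(Q)^2\Big)^\nu .
\]
Finally, Lemma \ref{lem:nodal} shows that
\[
 \sum_Qw_QG(Q)^2\lesssim\int_0^Ct\min\big\{1,\ \varepsilon\,\#\{Q\text{ nodal}:G(Q)>t\}\big\}\,dt
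 \lesssim\begin{cases}\varepsilon,&q<2,\\ \varepsilon\log^3(1/\varepsilon),&q=2,\\ \varepsilon^{2/q},&q>2.\end{cases}
\]
If $q\le2$ then $\theta=1$, and $q=2$ is the critical case. If $q>2$ then $1-\nu+2\nu/q=1/\theta$. This completes the proof.
\end{proof}

\subsection{The lower bound}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose \eqref{eq:net} holds, and put $z=(I-P_S)f$. Then $z$ vanishes on $S$, and
\begin{equation}\label{eq:pyth}
 \|z\|_K^2=\|P_{S\cup W}z\|_K^2+\|(I-P_{S\cup W})f\|_K^2\le\|P_{S\cup W}z\|_K^2+\|(I-P_W)f\|_K^2 .
\end{equation}
Take the expectation over $W$ and apply Proposition \ref{prop:key}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lower}]
For (i), take $\delta=1/2$ and $M$ of the stated order, so that $\eta\le1/4$. Average \eqref{eq:pyth} conditionally on $\EE(W)\le\lambda$, with $f=L_K^{1/2}f_1$ and $\|f_1\|_K\le1$. Conditioning at most doubles the first term, so $(1-2\eta)\|z\|_K^2\le\lambda$. Thus \eqref{eq:net} implies $\EE(S)\le2\lambda$.

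For (ii), fix $S$ satisfying \eqref{eq:net}. Denote the left side by $e$, and put $\bar f=E\hat f$. For a unit vector $z\perp\HH_S$, Proposition \ref{prop:key} gives
\[
 \langle\bar f,z\rangle_K=E\langle\hat f,P_Wz\rangle_K\le B\sqrt\eta\le1/2 .
\]
Hence $f=P_S\bar f+(f-\bar f)+f_1$, where $\|P_S\bar f\|_K\le B$, $\|f-\bar f\|_\rho\le e$ and $\|f_1\|_K\le1/2$. Apply the same decomposition to $2f_1$ and iterate. Summing gives an element of $\HH_S$ with norm at most $2B$ and within $2e$ of $f$ in $L^2_\rho$.
\end{proof}

\subsection{Analysis of the example}
We use the following sampling inequality \citep{NWW,ALT}. Divide $U$ into congruent cubes of sufficiently small side $\Delta$, called cells. For fixed $\beta'>(d-1)/2$,
\begin{equation}\label{eq:samp}
 \|F\|_{L^2(U)}\lesssim\Delta^{\beta'}\|F\|_{H^{\beta'}(\R^{d-1})}\quad\text{if $F$ has a zero in every cell.}
\end{equation}
Let $N=(2/\Delta)^{d-1}$ be the number of cells, and let $\rho$ be the marginal of \eqref{eq:process}. Fix $0<\gamma<\min\{1,\beta-3/2\}$ and set
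\[
 \alpha=\begin{cases}1+2\nu/(d-1),&d\ge3,\ \nu<1,\\ 4\nu,&d=2,\ \nu<1,\\ 1+4\nu,&\nu\ge1,\end{cases}
 \qquad
 \nu_1=\begin{cases}\nu,&\nu<1,\\ 1-s_0/(\alpha+10),&\nu\ge1.\end{cases}
\]
Then $s_0/(1-\nu_1)>1$ in all cases, and $\alpha\theta_*=1/(1-\nu)$ when $\nu<1$.

\begin{lemma}\label{lem:pairs}
Suppose each cell contains a point $u$ with both $(u,\omega)$ and $(u,-\omega)$ in $T$. Then
\[
 \EE(T)\lesssim N^{-1/s_0}+p_0h^2\big(h^{2\gamma}+\Delta^{2\gamma}+N^{-1}\omega^{2\nu_1-2}\big).
\]
\end{lemma}

\begin{proof}
Let $\|f\|_{H^\beta}\le1$ and $f|_T=0$, and write $f^v=f(\cdot,v)$. The trace theorem and \eqref{eq:samp} give
\[
 \|f^{\pm\omega}\|_{L^2(U)}^2\lesssim\Delta^{2\beta-1}\asymp N^{-1/s_0}.
\]
For the frequency pieces $f_i$, the Cauchy--Schwarz inequality in $\xi_d$ gives $\|\partial_v^jf_i^v\|_2\lesssim2^{-i(\beta-1/2-j)}$ for $j=0,1,2$. Summing over $i$ shows that $v\mapsto\partial_vf^v$ is $\gamma$-H\"older with values in $L^2(\R^{d-1})$. With $F=(f^\omega-f^{-\omega})/(2\omega)$, it follows that
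\[
 \|f^{\pm h}\|_{L^2(U)}\le\|f^{\pm\omega}\|_{L^2(U)}+h\|F\|_{L^2(U)}+Ch^{1+\gamma}.
\]

It remains to estimate $F$. Define the seminorm $[F]=(\Delta^{d-1}\sum_{\rm cells}(\osc F)^2)^{1/2}$. Since $F$ has a zero in each cell, $\|F\|_{L^2(U)}\le[F]$. The pieces $F_i=(f_i^\omega-f_i^{-\omega})/(2\omega)$ satisfy
\[
 \|F_i\|_2\lesssim\min\{2^i,1/\omega\}\,2^{-i(\beta-1/2)}.
\]
Use \eqref{eq:pp} in dimension $d-1$. Applied to $\nabla F_i$, it gives $[F_i]\lesssim\Delta2^i\|F_i\|_2$ when $\Delta2^i\le1$. Applied to $F_i$, it gives $[F_i]\lesssim(\Delta2^i)^{(d-1)/2}\|F_i\|_2$ otherwise. Therefore
\[
 [F]\lesssim\sum_{\Delta2^i\le1}\Delta2^i\,2^{-i(\beta-3/2)}+N^{-1/2}\sum_i\min\{2^i,1/\omega\}2^{-i\nu_1}\lesssim\Delta^\gamma+N^{-1/2}\omega^{\nu_1-1}.
\]
Integrating $f^2$ over the four sheets that carry $\rho$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:miss}
There is a unit vector $\mu\in\HH_K$ such that
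\[
 \|\mu\|_\rho^2\lesssim\omega^2+p_0h^2\qquad\text{and}\qquad \|f\|_\rho^2\ge c\,p_0h^2\langle f,\mu\rangle_K^2\quad\text{for all }f\in\HH_K .
\]
If $Mp_0\le0.001$, then $\|P_S\mu\|_K^2\lesssim\omega^2M^\alpha$ with confidence $0.99$.
\end{lemma}

\begin{proof}
Fix a smooth $\phi$ supported in $U$ with integral one. Put
\[
 \mu_0=\int_U\phi(u)\,\frac{K_{(u,h)}-K_{(u,-h)}}{2h}\,du,\qquad \mu=\mu_0/\|\mu_0\|_K .
\]
The function $(u,v)\mapsto v$ on $\mathcal X$ has inner product one with $\mu_0$, so $\|\mu_0\|_K\gtrsim1$. The lower bound on $\|f\|_\rho^2$ now follows from the Cauchy--Schwarz inequality on the sheets $v=\pm h$.

Since $\Phi$ is radial, $\mu_0$ is odd in $v$. Since $|\sin(h\xi_d)/h|\le|\xi_d|$ and $\beta>3/2$,
\[
 \|\partial_v\mu_0\|_\infty\lesssim\|\widehat\phi\|_1\int_\R\xi_d^2(1+\xi_d^2)^{-\beta}\,d\xi_d\lesssim1 .
\]
Thus $|\mu(u,v)|\lesssim|v|$, which gives the bound on $\|\mu\|_\rho^2$.

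With confidence $0.999$, all points of $S$ have the form $(u_i,\pm\omega)$. Put $\delta_i=\min\{1,\min_{j\ne i}|u_i-u_j|\}$. Interpolate $\mu$ on $S$ by disjoint smooth bumps of radii $\delta_i/2$. By scaling and \eqref{eq:overlap},
\[
 \|P_S\mu\|_K^2\lesssim\omega^2\sum_i\delta_i^{-2\nu}.
\]
We have $\Pr(\delta_i<t)\lesssim Mt^{d-1}$. In particular, $\min_i\delta_i\ge t_0:=cM^{-2}$ with confidence $0.999$, which settles the case $\nu\ge1$. If $d\ge3$ and $\nu<1$, then $2\nu<d-1$, and $E\delta_i^{-2\nu}\lesssim M^{2\nu/(d-1)}$. If $d=2$ and $1/2<\nu<1$, then
\[
 E\big[\delta_i^{-2\nu}1_{\{\delta_i\ge t_0\}}\big]\lesssim Mt_0^{1-2\nu}\lesssim M^{4\nu-1}.
\]
Markov's inequality completes these two cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ex}]
Choose $N\asymp m/\log m$ with $N\le m/(500\log m)$. Then $N\gtrsim C_*\lambda^{-s_0}$. In \eqref{eq:process}, take
\[
 p_0h^2=C_1A\lambda,\qquad h=A^{-C_2},\qquad \omega^{2-2\nu_1}=h^{-2\gamma}/N .
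\]
The constants $C_1,C_2,C_*$ are chosen large, in this order. By Lemma \ref{lem:miss}, we can fix $C_1$ so that
\begin{equation}\label{eq:rankone}
 L_K\succeq\sigma\,\mu\otimes\mu,\qquad \sigma:=4A\lambda .
\end{equation}
We have $\omega^2\le A^C\lambda^{s_0/(1-\nu_1)}$ and $\lambda\le A^{-C_*}$. So for large $C_*$ we have $\omega^2\le\lambda$, $\omega<h$, $\Delta\le h$ and $p_0\le1/2$, and \eqref{eq:M} implies $Mp_0\le0.001$.

Apply \eqref{eq:samp} to a grid of $J$ points on each of the four sheets. The min--max principle shows that the $(4J+1)$-th eigenvalue of $L_K$ is $\lesssim J^{-1/s_0}$. Since $s_0<1$, this gives the bound on $\mathcal N$.

Split the window into $\lfloor m/2\rfloor$ disjoint pairs of times $(t,t+1)$. For a given cell, consider the event that $\xi_t$ lies in the cell, $B_t=0$, $B_{t+1}=1$, $v_t=\omega$ and $v_{t+1}=-\omega$. It has probability at least $1/(64N)$, and these events are independent across the pairs. The hypothesis of Lemma \ref{lem:pairs} therefore fails for $W$ with probability at most $N\exp(-\lfloor m/2\rfloor/(64N))\le0.01$. When it holds,
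\[
 \EE(W)\le C\big(C_*^{-1/s_0}+C_1Ah^{2\gamma}\big)\lambda\le\lambda .
\]

Finally, insert \eqref{eq:M} into Lemma \ref{lem:miss}. If $\nu<1$, then $\omega^2M^\alpha\le A^{C-\alpha C_*}$. If $\nu\ge1$, then $\omega^2M^\alpha\le A^C\lambda^{10}$. Thus, with confidence $0.99$,
\begin{equation}\label{eq:small}
 \|P_S\mu\|_K^2\le A^{-C_*/2},\qquad\text{and}\quad\|P_S\mu\|_K^2\le\lambda^9\ \text{ if }\nu\ge1 .
\end{equation}
By \eqref{eq:rankone}, $\EE(S)\ge\sigma\|(I-P_S)\mu\|_K^2\ge A\lambda$.
\end{proof}

\subsection{Error analysis}
\begin{proof}[Proof of Theorem \ref{thm:learn}]
Let $L_{K,D}=\frac1n\sum_tK_{x_t}\otimes K_{x_t}$ and $Z=\frac1n\sum_t\zeta_tK_{x_t}$. Write
\[
 \|z\|_D^2=\langle L_{K,D}z,z\rangle_K,\qquad \|z\|_\lambda^2=\|z\|_\rho^2+\lambda\|z\|_K^2,\qquad \|z\|_{D,\lambda}^2=\|z\|_D^2+\lambda\|z\|_K^2 .
\]
Put $\mathcal R=\|(L_K+\lambda I)^{-1/2}(L_K-L_{K,D})\|$ and $\mathcal P=\|(L_K+\lambda I)^{-1/2}Z\|_K$. Bounding $\mathcal R$ by the Hilbert--Schmidt norm and using $1$-dependence, we get $E\mathcal R^2+E\mathcal P^2\lesssim\mathcal N(\lambda)/n\lesssim\lambda^{2r}$. Also $E\|f_\rho\|_D^2=\|f_\rho\|_\rho^2$. So with confidence $0.95$,
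\[
 \mathcal R+\mathcal P\lesssim\lambda^r\le\lambda^{1/2},\qquad \|f_\rho\|_D\lesssim\|f_\rho\|_\rho .
\]
We work on this event. We have $|\|z\|_\lambda^2-\|z\|_{D,\lambda}^2|\le\mathcal R\|z\|_\lambda\|z\|_K$, and $\lambda^{1/2}\|z\|_K$ is at most either norm. Hence
\begin{equation}\label{eq:equiv}
 \|z\|_\lambda\asymp\|z\|_{D,\lambda}\qquad\text{for all }z\in\HH_K .
\end{equation}
For any set $T$ of centers, $\hat f=f_{D,T,\lambda}$ satisfies the normal equation
\begin{equation}\label{eq:normal}
 \langle\hat f-f_\rho,z\rangle_{D,\lambda}=\langle Z-\lambda f_\rho,z\rangle_K,\qquad z\in\HH_T .
\end{equation}

For (i), the right side of \eqref{eq:normal} is $\lesssim\lambda^r\|z\|_\lambda$ by \eqref{eq:source}. Taking $T=W$ and $z=\hat f-P_Wf_\rho$ gives
\[
 \|\hat f-f_\rho\|_\lambda\lesssim\lambda^r+\|(I-P_W)f_\rho\|_\lambda\le\lambda^r+(\EE(W)+\lambda)^{1/2}\,\EE(W)^{r-1/2}.
\]
The last step uses the Cordes inequality $\|X^aY^a\|\le\|XY\|^a$ for positive operators and $0\le a\le1$, with $a=2r-1$. Theorem \ref{thm:ex} now proves (i).

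For (ii), take $f_\rho=\sigma^{r-1/2}\mu$. By \eqref{eq:rankone} and operator monotonicity, $L_K^{2r-1}\succeq f_\rho\otimes f_\rho$, which is equivalent to \eqref{eq:source}. Lemma \ref{lem:miss} and $\omega^2\le\lambda$ give $\|f_\rho\|_\rho\lesssim\sigma^r$. The set $S=\{x_2,\dots,x_{2M}\}$ is i.i.d., so \eqref{eq:small} holds with confidence $0.99$.

Taking $T=S$ and $z=\hat f$ in \eqref{eq:normal} gives $\|\hat f\|_{D,\lambda}^2=\langle f_\rho,\hat f\rangle_D+\langle Z,\hat f\rangle_K$. It follows that $\lambda^{1/2}\|\hat f\|_K\lesssim\sigma^r$. For large $C_*$,
\begin{equation}\label{eq:half}
 |\langle\hat f,\mu\rangle_K|\le\|\hat f\|_K\|P_S\mu\|_K\le CA^{1/2-C_*/4}\sigma^{r-1/2}\le\tfrac12\sigma^{r-1/2}.
\end{equation}
By \eqref{eq:rankone},
\[
 \|\hat f-f_\rho\|_\rho\ge\sigma^{1/2}|\langle\hat f-f_\rho,\mu\rangle_K|\ge\sigma^r/2\ge(A\lambda)^r .
\]
If $\nu\ge1$ and $\lambda'\ge n^{-2}$, comparison with the zero function gives $\|f_{D,S,\lambda'}\|_K\lesssim n\le\lambda^{-3}$. The second bound in \eqref{eq:small} then gives $|\langle f_{D,S,\lambda'},\mu\rangle_K|\lesssim\lambda^{3/2}$. This is again at most the right side of \eqref{eq:half}, and the same conclusion follows.
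\end{proof}

Equivalence \eqref{eq:equiv} also holds for $n$ independent draws from $\rho$. By the min--max principle, the normalized kernel matrices of the series and of the independent sample have the same eigenvalues above $C\lambda$, up to constant factors. The polynomial saving in Theorem \ref{thm:learn} therefore occurs without a corresponding drop in effective rank.

\end{document}
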